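# Structural Target Controllability of Undirected Networks with a Prescribed Number of Input Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many input updates are needed to steer a set of targets in a continuous-time linear network whose state matrix is symmetric and whose link weights are otherwise free. The input takes $k$ constant values on consecutive intervals common to all channels, and may then be switched off until the targets are read. For every such network and every structured output matrix, we prove that the generic dimension of the reachable output space equals the value of one maximum flow, for almost every choice of the switching times. No choice does better. If each connected component has a self-loop, the formula holds for every choice of times, including periodic sampling. Without self-loops, periodic sampling costs at most one extra update when the readout is not at a sampling instant, and this bound is attained. We obtain a necessary and sufficient graph condition for structural target controllability in $k$ steps. When $k$ is at least the number of targets, it reduces to the condition of Li, Chen, Pequito, Pappas and Preciado.

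## I. Introduction

The interconnections of a large network are usually better known than their strengths. Structural controllability, introduced by Lin [1], asks what can be concluded from the interconnections alone. In the classical theory [2], [3] the nonzero parameters are independent. Undirected networks violate this assumption, because the two directions of a link carry the same weight. Their structural controllability was characterized in [4]–[6].

Often only some of the states have to be steered, which leads to target controllability [7], a special case of output controllability. For general directed networks, Murota and Poljak [8] gave graph-theoretic bounds on the relevant generic rank. For undirected networks, Li, Chen, Pequito, Pappas and Preciado [6] proved that structural target controllability is equivalent to input-reachability of the targets together with Hall's condition. Their journal paper [9] extends this to structured output matrices and reports that checking the extended condition is NP-hard. Zhang, Fernando and Darouach [10] gave a polynomial-time test for generically diagonalizable systems with independent parameters. Efficient tests also exist for a stronger, functional notion [11] and for a weaker, network-respecting notion [12].

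These criteria allow arbitrary input signals, whereas a digital controller applies finitely many constant values. A symmetric matrix has real spectrum, so sampling preserves its controllable subspace [13], and $n$ updates suffice in a network with $n$ states. Controllability indices of numerically given sampled systems were studied in [14], and preservation of controllability in sampled networks in [15]. To our knowledge, the number of updates that a target set requires has not been determined from the graph. It cannot be found by truncating the Kalman matrix, as Section V shows.

This paper determines that number, under the same hypotheses on the network as [6]. There are three contributions. First, we give a maximum-flow formula for the generic dimension of the output space reachable with $k$ updates and generic switching times. Second, we show that the formula is exact for all switching times when each component has a self-loop. In any undirected network, it is exact to within one step for periodic sampling with readout between sampling instants. Third, we characterize structural target controllability in $k$ steps and find the least number of dedicated actuators that achieves it. The main theorem of [6] is recovered for large $k$ and is not used in the proofs.

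Section II fixes notation and Section III states the problem. Section IV contains the results, Section V gives examples, and Section VI concludes. Proofs are collected in the Appendix.

## II. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, and $e_i$ for a standard basis vector. Horizontal and vertical concatenations are written $[M_1,M_2]$ and $[M_1;M_2]$.

The entries of a *structured matrix* $\bar M$ are fixed zeros or independent parameters, marked $\star$. In a *symmetrically structured matrix*, entries $(i,j)$ and $(j,i)$ are equal and there is no other dependence. A *realization* assigns real values to the parameters. For a matrix that depends analytically on the parameters, the *generic rank*, $\operatorname{g-rank}$, is the largest rank of a realization. It is attained outside a set of measure zero.

Let $\bar A$ be an $n\times n$ symmetrically structured matrix, and let $\bar B$ and $\bar C$ be structured matrices of sizes $n\times m$ and $p\times n$. The *system digraph* has state vertices $\mathcal X$, input vertices $\mathcal U$ and output vertices $\mathcal Y$. It has an arc $x_j\to x_i$, $u_j\to x_i$ or $x_j\to y_i$ whenever entry $(i,j)$ of $\bar A$, $\bar B$ or $\bar C$, respectively, is $\star$. For $\mathcal S\subseteq\mathcal X$, let $\mathcal N(\mathcal S)\subseteq\mathcal X\cup\mathcal U$ be its set of in-neighbors. A state vertex is *input-reachable* if some path leads to it from $\mathcal U$.

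The *network* is the undirected graph of $\bar A$, in which diagonal $\star$-entries are self-loops. A *component* is a connected component of this graph. A set $\mathcal W\subseteq\mathcal X$ is *closed* if it is a union of components, possibly empty, and $\mathcal W^c=\mathcal X\setminus\mathcal W$. For closed $\mathcal W$, the matrix $A_{\mathcal W}$ is obtained from $A$ by setting the rows and columns outside $\mathcal W$ to zero. Thus
$$A=A_{\mathcal W}+A_{\mathcal W^c},\qquad A_{\mathcal W}A_{\mathcal W^c}=0 .$$

## III. Problem Statements

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx. \tag{1}$$

**Assumption 1.** The triple $(A,B,C)$ is a realization of $(\bar A,\bar B,\bar C)$, where $\bar A$ is symmetrically structured and $\bar B,\bar C$ are structured. The three matrices have no parameter in common.

This assumption is in force throughout.

**Definition 1 (Schedule).** For $k\ge1$, a *$k$-step schedule* is a vector $\tau=(\tau_0,\dots,\tau_k)$ with $0\le\tau_0<\dots<\tau_k$. Its *delay* is $\tau_0$. It is *periodic*, with period $h$, if $\tau_j=\tau_0+jh$ for all $j$.

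The times $\tau_j$ are measured backward from the readout time $t_f=\tau_k$. The input equals $w_j\in\mathbb R^m$ when $\tau_{j-1}<t_f-t\le\tau_j$, and it is zero during the last $\tau_0$ units of time. A periodic schedule with zero delay is the usual zero-order hold. Solving (1) gives $y(t_f)=Ce^{At_f}x(0)+Q_\tau\,[w_1;\dots;w_k]$, where
$$Q_\tau=C[\Gamma_1B,\dots,\Gamma_kB],\qquad \Gamma_j=\int_{\tau_{j-1}}^{\tau_j}e^{As}\,ds .$$
We put $d(\tau)=\operatorname{g-rank}Q_\tau$.

For a nonempty *target set* $\mathcal T\subseteq[n]$, let $\mathcal X_{\mathcal T}$ be the corresponding vertices, and let $C_{\mathcal T}$ have rows $e_i^\top$, $i\in\mathcal T$. Replacing the ones in $C_{\mathcal T}$ by free parameters only rescales rows, so this case is covered by Assumption 1.

**Definition 2.** The pair $(\bar A,\bar B)$ is *structurally target controllable in $k$ steps* with respect to $\mathcal T$ if, for $C=C_{\mathcal T}$, some $k$-step schedule has $d(\tau)=|\mathcal T|$.

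**Problem 1.** Given $(\bar A,\bar B,\bar C)$ and $k$, find the largest value of $d(\tau)$ and schedules that attain it. In particular, characterize structural target controllability in $k$ steps.

## IV. Main Results

We begin by recalling the theorem to be strengthened. Lemmas 1–3 then introduce a flow network, establish a spectral property of undirected networks, and give an upper bound on $d(\tau)$. Theorem 1 shows that this bound is attained, and Theorem 2 applies it to targets.

**Proposition 1** ([6, Theorem 2]). *The matrix $C_{\mathcal T}[B,AB,\dots,A^{n-1}B]$ has generic rank $|\mathcal T|$ if and only if every vertex of $\mathcal X_{\mathcal T}$ is input-reachable and $|\mathcal N(\mathcal S)|\ge|\mathcal S|$ for all $\mathcal S\subseteq\mathcal X_{\mathcal T}$.*

### A. Generic Properties

Take two copies $\mathcal X^+$ and $\mathcal X^-$ of $\mathcal X$, and form a digraph $\mathcal G$ with three layers:
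$$\mathcal U\cup\mathcal X^+\ \longrightarrow\ \mathcal X\ \longrightarrow\ \mathcal Y\cup\mathcal X^- .$$
It has the input and output arcs of the system digraph. It also has the arcs $x_j^+\to x_i$ and $x_j\to x_i^-$ whenever $[\bar A]_{ij}=\star$. For closed $\mathcal W$, define:

- $\alpha(\mathcal W)$, the largest number of vertex-disjoint paths in $\mathcal G$ from $\mathcal U\cup(\mathcal W^c)^+$ to $\mathcal Y\cup\mathcal W^-$;
- $\beta(\mathcal W)$, the largest number of vertex-disjoint paths in $\mathcal G$ from $\mathcal U$ to $\mathcal W^-$.

The central quantity of the paper is
$$\rho_k=\min_{\mathcal W\text{ closed}}\ \big\{\alpha(\mathcal W)+(k-1)\beta(\mathcal W)\big\}. \tag{2}$$

To compute it, we build a network $\mathcal F_k$ with vertex capacities. Give each vertex of $\mathcal G$ capacity one. Add a disjoint copy of the subgraph induced by $\mathcal U\cup\mathcal X\cup\mathcal X^-$, with capacities $k-1$. For each component add a *hub* of infinite capacity. For every $x$ in that component, the hub receives arcs from both copies of $x^-$ and sends an arc to $x^+$. The sources are both copies of $\mathcal U$, and the sinks are $\mathcal Y$. The size of $\mathcal F_k$ is linear in that of the system digraph.

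**Lemma 1.** *For every closed $\mathcal W$,*
$$\alpha(\mathcal W)=\operatorname{g-rank}\big([C;A_{\mathcal W}]\,[B,A_{\mathcal W^c}]\big),\qquad \beta(\mathcal W)=\operatorname{g-rank}(A_{\mathcal W}B).$$
*Moreover, $\rho_k$ is the value of a maximum flow in $\mathcal F_k$.*

It is shown in [6] that the nonzero eigenvalues are generically simple. We need the stronger fact that, within a component, they are algebraically conjugate.

**Lemma 2.** *Consider a component that has at least one edge or self-loop and is not just one edge joining two vertices. Treat its weights as indeterminates. Then the characteristic polynomial of its block of $A$ is a power of $s$ times a polynomial $q\ne s$ that is monic in $s$ and irreducible over $\mathbb C$ in $s$ and the weights.*

The next lemma bounds what any $k$ input waveforms can achieve, piecewise constant or not.

**Lemma 3.** *For every realization and all polynomials $\varphi_1,\dots,\varphi_k$,*
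$$\operatorname{rank}C[\varphi_1(A)B,\dots,\varphi_k(A)B]\le\rho_k .$$

### B. Structural Output Controllability

**Theorem 1.** *Under Assumption 1, every $k$-step schedule satisfies $d(\tau)\le\rho_k$. Moreover:*

1. *Almost every $k$-step schedule satisfies $d(\tau)=\rho_k$. If $k\ge3$, so does almost every $k$-step schedule with zero delay.*
2. *If every component contains a self-loop, then every $k$-step schedule satisfies $d(\tau)=\rho_k$.*
3. *Every periodic $(k+1)$-step schedule whose delay is not an integer multiple of its period satisfies $d(\tau)\ge\rho_k$.*

**Remark 1.** The difficulty is that the exponentials $e^{\tau_j\lambda_i}$ of the eigenvalues are not free parameters. A component without self-loops has trace zero, and a bipartite component has its eigenvalues in pairs $\pm\lambda$. Such relations can lower the rank. Section V shows that part 2 fails without self-loops, that the extra step in part 3 can be necessary, and that zero delay can fail for $k=1$.

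Taking $k$ large removes the restriction on the input.

**Corollary 1.** *Let $\mathcal W_0$ be the set of state vertices that are not input-reachable. For every $k\ge p$,*
$$\operatorname{g-rank}C[B,AB,\dots,A^{n-1}B]=\rho_k=\alpha(\mathcal W_0).$$

**Remark 2.** Under Assumption 1, structural output controllability is therefore decided by one maximum flow. This is the counterpart, for symmetric weights, of the tractability result in [10]. Unless $\mathrm P=\mathrm{NP}$, the hardness statement in [9] cannot apply to this decision problem.

### C. Structural Target Controllability

In this subsection $C=C_{\mathcal T}$.

**Theorem 2.** *Under Assumption 1, $(\bar A,\bar B)$ is structurally target controllable in $k$ steps with respect to $\mathcal T$ if and only if*
$$\alpha(\mathcal W)+(k-1)\beta(\mathcal W)\ge|\mathcal T|\quad\text{for every closed }\mathcal W, \tag{3}$$
*that is, if and only if $\mathcal F_k$ carries a flow of value $|\mathcal T|$. For $k\ge|\mathcal T|$, condition (3) is equivalent to the conditions of Proposition 1. For a connected network and any $k$, it is equivalent to the following two conditions:*

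1. *$|\mathcal N(\mathcal S)|\ge|\mathcal S|$ for all $\mathcal S\subseteq\mathcal X_{\mathcal T}$;*
2. *$\alpha(\mathcal X)+(k-1)\beta(\mathcal X)\ge|\mathcal T|$.*

*Suppose that (3) holds for some $k$, and let $k^*$ be the least such $k$. Fix a period and a delay. If every component has a self-loop, the least number of periodic steps giving $d(\tau)=|\mathcal T|$ is $k^*$. In any network this number is $k^*$ or $k^*+1$, provided that the delay is not an integer multiple of the period or that $\mathcal T=[n]$.*

An input is *dedicated* if it acts on a single state.

**Remark 3.** Suppose that the network is connected and that $\mathcal X$ can be covered by disjoint edges, self-loops and cycles. Place dedicated inputs at any $m$ distinct vertices. Then $\alpha(\emptyset)=|\mathcal T|$ and $\alpha(\mathcal X)=\beta(\mathcal X)=m$, so
$$\rho_k=\min\{|\mathcal T|,km\},\qquad k^*=\lceil|\mathcal T|/m\rceil .$$
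The bound obtained by counting input values is thus attained wherever the inputs and targets lie, regardless of the distances and cut vertices between them.

Actuator minimization is proposed as future work in [6]. For dedicated inputs, Theorem 2 solves it for every $k$. For $j=1,2$, let $\nu_j$ be the largest number of targets that can each be assigned a neighbor in the network, with no vertex used as a neighbor more than $j$ times.

**Corollary 2.** *In a connected network, the least number of dedicated inputs giving structural target controllability in $k$ steps is*
$$|\mathcal T|-\nu_2+\max\{\nu_2-\nu_1,\ \lceil\nu_2/k\rceil\}.$$
*In a general network, it is the sum of these numbers over the components that contain targets.*

## V. Illustrative Examples

*A ten-state network.* The example in [6] has a self-loop at $x_6$ and the edges
$$\{1,2\},\{1,4\},\{1,5\},\{2,3\},\{3,4\},\{5,7\},\{6,7\},\{7,9\},\{8,9\},\{9,10\}.$$
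One input acts on $x_2$, and the other on $x_1$ and $x_5$. Hence $\alpha(\mathcal X)=\beta(\mathcal X)=2$. The self-loop and the edges $\{1,2\},\{3,4\},\{5,7\},\{8,9\}$ show that Hall's condition holds for every $\mathcal T\subseteq[9]$. For any sampling period, the targets $\{2,6,8\}$ considered in [6] generically need exactly two steps, and the targets $[9]$ need exactly five.

Now place two dedicated inputs at $x_8$ and $x_{10}$ instead, and let $\mathcal T=[10]$. Hall's condition holds and $\alpha(\mathcal X)=2$. However, $\beta(\mathcal X)=1$, because $x_9$ is the only neighbor of either vertex. Exactly nine steps are needed, although five steps already provide ten input values.

*Comparison with the Kalman matrix.* Take a path on $n$ vertices with all self-loops, dedicated inputs at its first $m$ vertices, and $\mathcal T=[n]$. The matrix $[B,AB,\dots,A^{k-1}B]$ has a zero row unless $k\ge n-m+1$. The sampled system needs only $\lceil n/m\rceil$ steps.

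*The extra periodic step.* Take a path on six vertices without self-loops, dedicated inputs at $x_1$ and $x_3$, and $\mathcal T=[6]$. By Remark 3, $k^*=3$. Generically the eigenvalues form three pairs $\pm\lambda$, and the eigenvectors of a pair can be chosen to agree on the odd vertices. They therefore give the same row $v^\top B$.

Use any periodic three-step schedule, with $x(0)=0$ and $w_3=w_1$. Both modes of a pair vanish at readout exactly when
$$v^\top B\,\big(2\cosh(h\lambda)\,w_1+w_2\big)=0 .$$
These are three equations in four unknowns, so the $6\times6$ matrix $Q_\tau$ is singular. Four periodic steps are required.

*Zero delay with one step.* Take a path on four vertices without self-loops, dedicated inputs at $x_1,x_2,x_3$, and $\mathcal T=\{2,3,4\}$. Then $\rho_1=3$. For $\tau=(0,h)$ we have $\det Q_\tau=\pm\det\Gamma_1\cdot[\Gamma_1^{-1}]_{41}$ and
$$\Gamma_1^{-1}=\tfrac12A\coth(hA/2)-\tfrac12A .$$
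The first term is an even function of $A$, so its entries between the two sides of the bipartition vanish. Since also $[A]_{41}=0$, we get $\det Q_\tau=0$.

## VI. Conclusions

For undirected networks with free link weights, we have characterized structural target controllability with any prescribed number of input updates. With generic switching times, the generic reachable dimension is a maximum-flow value. The same holds for all switching times when each component has a self-loop.

For networks having a component without self-loops, two questions remain open. We do not know whether the zero-delay statement in Theorem 1 holds for $k=2$, or whether part 3 holds for general targets when the readout is at a sampling instant. Our results concern rank only, and give no bound on the input amplitudes.

## Appendix

### A. Proof of Lemma 1

We first show that a square submatrix of $[B,A]$ has nonzero determinant, as a polynomial, whenever its $\star$-entries contain a perfect matching (compare [6, Corollary 1]).

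View a perfect matching as a set of arcs of the system digraph. Each selected column has out-degree one, each selected row has in-degree one, and all other in- and out-degrees are zero. The arcs therefore form disjoint paths and cycles. The monomial of the matching determines the underlying edges with their multiplicities. The direction of each path is forced, because it starts at the end that is not a selected row. Two matchings with the same monomial thus differ by reversing cycles. A reversal composes the matching with the square of a cyclic permutation, which is even. Equal monomials consequently have equal signs and do not cancel.

This applies to $R=[B,A_{\mathcal W^c}]$ and to the transpose of $L=[C;A_{\mathcal W}]$. By the Cauchy–Binet formula, a minor of $LR$ with row set $J$ and column set $J'$ is
$$\sum_{I\subseteq\mathcal X,\ |I|=|J|}\det L[J,I]\,\det R[I,J'].$$
The term for $I$ is nonzero exactly when $\mathcal G$ has disjoint paths from $J'$ through $I$ to $J$.

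Different sets $I$ contribute different monomials. Indeed, for $x\in\mathcal W$, a monomial contains an entry from row $x$ of $B$ exactly when $x\in I$. For $x\notin\mathcal W$, it contains an entry from column $x$ of $C$ exactly when $x\in I$. This proves the formula for $\alpha$. Deleting $C$ and using $A_{\mathcal W}A_{\mathcal W^c}=0$ gives the formula for $\beta$.

Next, consider a vertex cut of $\mathcal F_k$ of finite capacity. Let $\mathcal W$ be the union of the components whose hubs cannot be reached from a source once the cut is removed. The cut separates $\mathcal U\cup(\mathcal W^c)^+$ from $\mathcal Y\cup\mathcal W^-$ in $\mathcal G$. It also separates $\mathcal U$ from $\mathcal W^-$ in the second copy. Its capacity is therefore at least $\alpha(\mathcal W)+(k-1)\beta(\mathcal W)$.

Conversely, for any closed $\mathcal W$, Menger's theorem provides two such separators with exactly this total capacity. Split any source–sink path at its hubs. Some segment starts at a source or a hub of $\mathcal W^c$, and ends at a sink or a hub of $\mathcal W$. That segment meets one of the separators, so their union is a cut. The max-flow min-cut theorem finishes the proof. ∎

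### B. Proof of Lemma 2

We track degrees in individual variables, as in the classical irreducibility proofs for generic determinants [3]. The claim is clear for a single vertex with a self-loop. Otherwise the component has at least two edges, counting self-loops.

Factor its characteristic polynomial $\chi$ into irreducible polynomials, monic in $s$. The degree of $\chi$ is at most two in the weight of an ordinary edge, and at most one in the weight of a self-loop.

Take two edges sharing a vertex, with weights $a$ and $b$, and set all other weights to zero. Then $\chi$ becomes a power of $s$ times $s^2-a^2-b^2$, or times $s^2-bs-a^2$ if $b$ belongs to a self-loop. Both quadratic forms are nondegenerate in three variables, hence irreducible. The quadratic therefore divides the specialization of one factor of $\chi$. That factor carries the whole degree of $\chi$ in both $a$ and $b$, so no other factor involves either weight.

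By connectivity, a single factor $q$ contains all the weights. The remaining factors are polynomials in $s$ alone. Setting all weights to zero shows that each of them equals $s$. ∎

### C. Proof of Lemma 3

Fix a realization and a closed set $\mathcal W$. Let $\tilde\alpha$ and $\tilde\beta$ be the ranks, at this realization, of the two matrices in Lemma 1.

The vectors $(w_1,\dots,w_k)$ with $A_{\mathcal W}Bw_j=0$ for all $j$ form a subspace of codimension $k\tilde\beta$. On this subspace, $x=\sum_j\varphi_j(A)Bw_j$ belongs to
$$E=\operatorname{im}[B,A_{\mathcal W^c}]\cap\ker A_{\mathcal W}.$$
On $\operatorname{im}[B,A_{\mathcal W^c}]$, the maps $[C;A_{\mathcal W}]$ and $A_{\mathcal W}$ have ranks $\tilde\alpha$ and $\tilde\beta$. Hence $\dim CE=\tilde\alpha-\tilde\beta$. The rank in question is thus at most
$$k\tilde\beta+\tilde\alpha-\tilde\beta\le\alpha(\mathcal W)+(k-1)\beta(\mathcal W).$$
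Minimizing over $\mathcal W$ proves the lemma. ∎

### D. Proof of Theorem 1 and related results

As in [2] and [6], we treat zero and nonzero eigenvalues separately. Two auxiliary lemmas allow us to vary the exponentials while the eigenvectors stay fixed.

By Lemma 2, the nonzero eigenvalues of each component are generically simple. This is also true for a component consisting of one edge, whose eigenvalues are $\pm a$. Choose a ball $\Omega$ in the real parameter space of $(A,B,C)$ on which
$$A=\sum_{i=1}^r\lambda_iv_iv_i^\top ,$$
where the $\lambda_i$ are analytic, nonzero and distinct within each component. The $v_i$ are analytic and orthonormal, and each is supported on one component. We call $i\in[r]$ a *mode* of that component. Put $P_0=I-\sum_iv_iv_i^\top$.

Let $\mathbb F$ be the field of complex rational functions of the parameters. The $\lambda_i$ and the entries of the $v_i$ are algebraic over $\mathbb F$. Fix an algebraic closure $\mathbb K$ of $\mathbb F$ containing them, and define
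$$\Theta=\{\theta\in\mathbb C^r:\ c^\top\theta=0\text{ for every }c\in\mathbb C^r\text{ with }c^\top\lambda\equiv0\text{ on }\Omega\}.$$

**Lemma 4.** *(a) Given two modes of one component, there are an automorphism $\sigma$ of $\mathbb K$ fixing $\mathbb C$, a diagonal matrix $D$ with entries $\pm1$, and a component-preserving permutation $\pi$ of $[r]$ taking the first mode to the second, such that*
$$\sigma(A,B,C)=(DAD,DB,CD),\qquad \sigma(\lambda_i)=\lambda_{\pi(i)},\qquad \sigma(v_i)=\pm Dv_{\pi(i)}$$
*for all $i$. Permuting coordinates by $\pi$ preserves $\Theta$.*

*(b) If the component of mode $i$ has a self-loop, then $e_i\in\Theta$. Otherwise $e_i-e_{i'}\in\Theta$ for some other mode $i'$ of the same component.*

*Proof.* (a) If Lemma 2 applies to the component, then $q$ is irreducible over $\mathbb F$ by Gauss's lemma. An automorphism of $\mathbb K$ over $\mathbb F$ therefore takes any root of $q$ to any other, and we use $D=I$.

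If the component is one edge of weight $a$, let $D$ change the sign of one endpoint. The substitution $(A,B,C)\mapsto(DAD,DB,CD)$ defines an automorphism of $\mathbb F$. It extends to $\mathbb K$ and exchanges $a$ and $-a$.

In both cases, the formulas for $\sigma(\lambda_i)$ and $\sigma(v_i)$ follow from simplicity within each component and from $v_i^\top v_i=1$. Since $\sigma$ is $\mathbb C$-linear, $\pi$ preserves the space of linear relations among the $\lambda_i$. Hence it preserves $\Theta$.

(b) Give weight one to a single edge or self-loop of the component, and weight zero to all others in the network. The $\lambda_i$ are integral over the polynomial ring in the weights. By the lying-over theorem, this evaluation extends to a $\mathbb C$-algebra homomorphism $\phi$ from the ring generated by the weights and the $\lambda_i$ to $\mathbb C$.

The vector $(\phi(\lambda_i))_i$ lies in $\Theta$. Applying $\phi$ to the factored characteristic polynomials shows that its nonzero entries are the nonzero eigenvalues of the evaluated block. These are a single $1$ for a self-loop, and $1,-1$ for an ordinary edge. By (a), the entry $1$ can be moved to position $i$. ∎

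For $\theta\in\Theta$, define a matrix over $\mathbb K$ by
$$\Phi(\theta,\tau)=C[G_1B,\dots,G_kB],\qquad G_j=(\tau_j-\tau_{j-1})P_0+\sum_{i=1}^r\frac{e^{\tau_j\theta_i}-e^{\tau_{j-1}\theta_i}}{\lambda_i}\,v_iv_i^\top. \tag{4}$$
This makes sense for complex $\tau$ as well. The exponentials in (4) are complex numbers that do not depend on the weights.

**Lemma 5.** *For every schedule $\tau$ and every $\theta\in\Theta$, we have $d(\tau)\ge\operatorname{rank}_{\mathbb K}\Phi(\theta,\tau)$.*

*Proof.* Fix a minor that is nonzero at the given $\theta$. Insert a factor $z$ in front of the sum in (4). As a function on $\Theta$, the minor then has the form
$$\sum_{c}g_c(z)\,e^{c^\top\theta}.$$
Here $c$ ranges over a finite subset of $\mathbb R^r$, and each $g_c$ is a polynomial whose coefficients are analytic on $\Omega$. After collecting terms, we may assume that the vectors $c$ define distinct linear functions on $\Theta$. The analytic functions $c^\top\lambda$ are then distinct, and some $g_c(1)$ is not identically zero.

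Choose a point $(A,B,C)\in\Omega$ at which this $g_c(1)$ is nonzero and the numbers $c^\top\lambda$ are distinct. The matrix $sA$ has the same eigenvectors as $A$, and $s\lambda\in\Theta$. For $s>0$, the corresponding minor of $Q_\tau$ at the realization $(sA,B,C)$ therefore equals
$$\sum_cg_c(1/s)\,e^{s\,c^\top\lambda}.$$
Exponentials with distinct exponents are linearly independent over the rational functions of $s$. This minor is thus nonzero for some $s>0$. ∎

*Proof of Theorem 1.* For each realization, $\Gamma_j$ is a polynomial in $A$. Lemma 3 therefore gives $d(\tau)\le\rho_k$.

For the lower bounds, we discard independent equations and then deform those that remain. This idea comes from the rank formula for generic vectors chosen from subspaces, which goes back to Rado [16] and Lovász [17]. Here the equations cannot always be deformed one at a time, and Steps 4–6 deal with this.

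**Step 1: equations for the kernel.** The unknowns are $x\in\mathbb K^n$ and $w_1,\dots,w_k\in\mathbb K^m$. Put $w_0=w_{k+1}=0$ and $\delta_j=w_j-w_{j+1}$ for $0\le j\le k$. The $\delta_j$, subject only to $\sum_j\delta_j=0$, are equivalent coordinates for $w$. Set
$$\bar w=\sum_{j=0}^k\tau_j\delta_j=\sum_{j=1}^k(\tau_j-\tau_{j-1})w_j .$$
Let $Z$ be the list of linear forms given by the entries of $Cx$ and of $P_0(x-B\bar w)$. Define also
$$\xi_i=v_i^\top x,\qquad b_{ij}=v_i^\top B\delta_j,\qquad \ell_i(s)=\lambda_i\xi_i-\sum_{j=0}^ke^{\tau_js}\,b_{ij},$$
and abbreviate $\ell_i=\ell_i(\theta_i)$.

The forms $Z,\ell_1,\dots,\ell_r$ vanish exactly when $x=\sum_jG_jBw_j$ and $Cx=0$. Their common kernel thus has dimension $km-\operatorname{rank}\Phi$.

**Step 2: a closed set.** In part 1, let $\tau$ range over $\mathbb C^{k+1}$, or over $\{0\}\times\mathbb C^k$ for zero delay. In parts 2 and 3, keep $\tau$ fixed. In part 3 the forms of Step 1 are taken with $k+1$ in place of $k$.

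Call $(\theta,\tau)$ *generic* if every sublist of the forms $Z,\xi_i,b_{ij},\ell_i$ has its largest possible rank there. Each minor, expanded in a $\mathbb C$-basis of $\mathbb K$, has finitely many nonzero coordinates, and these are entire functions of $(\theta,\tau)$. The generic points therefore form a dense open set. Fix one with $\tau_1\ne\tau_0$, and let
$$S=\big\{i:\ \ell_i\in\operatorname{span}(Z,\ \ell_l:\ l\ne i)\big\},\qquad V=\operatorname{span}(Z,\ \ell_i:\ i\in S).$$
The set $S$ is determined by ranks, so it is the same at all generic points.

Apply an automorphism from Lemma 4(a) to the coefficients of the forms, and substitute $Dx$ for $x$. Up to signs, this fixes $Z$ and takes $\xi_i,b_{ij},\ell_i(s)$ to $\xi_{\pi(i)},b_{\pi(i)j},\ell_{\pi(i)}(s)$. Ranks are preserved, and $\pi$ preserves $\Theta$. Hence $\pi(S)=S$. It follows that $S$ is the set of all modes of some closed set $\mathcal W$.

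A linear relation among the $\ell_i$ modulo $Z$ involves only indices in $S$. Consequently,
$$\ell_i\in\operatorname{span}\big(Z,\ \ell_l:\ l\in S\setminus\{i\}\big)\qquad\text{for }i\in S, \tag{5}$$
at every generic point. For the same reason, the common kernel of $V$ satisfies
$$\dim\ker V=km-\operatorname{rank}\Phi+r-|S|. \tag{6}$$

Let $N_k$ be the common kernel of $Z$ and of all $\xi_i,b_{ij}$ with $i\in S$. To compute its dimension, use the coordinates $\bar w,w_2,\dots,w_k$ and $z=x-B\bar w$. The equations of $N_k$ become
$$A_{\mathcal W}Bw_j=0\ \ (j\ge2),\qquad z\in\operatorname{im}A_{\mathcal W^c},\qquad [C;A_{\mathcal W}](B\bar w+z)=0 .$$
Since $\operatorname{rank}A_{\mathcal W^c}=r-|S|$, Lemma 1 gives
$$\dim N_k=km+r-|S|-\alpha(\mathcal W)-(k-1)\beta(\mathcal W). \tag{7}$$

For parts 1 and 2 we shall prove that
$$\xi_i\in V\quad\text{and}\quad b_{ij}\in V\qquad\text{for all }i\in S\text{ and all }j. \tag{8}$$
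Then $\ker V=N_k$, and (6) and (7) yield
$$\operatorname{rank}\Phi=\alpha(\mathcal W)+(k-1)\beta(\mathcal W)\ge\rho_k .$$

**Step 3: components with a self-loop, and part 2.** Let $i\in S$ belong to such a component. By Lemma 4(b), $(\theta+te_i,\tau)$ is generic for small $t$. This change affects only $\ell_i$, so (5) gives $\ell_i(\theta_i+t)\in V$ for all small $t$.

In parts 2 and 3 the $\tau_j$ are distinct and $\tau_1,\dots,\tau_k$ are nonzero. In part 1 we choose the generic point to have this property. The functions $e^{\tau_jt}$ with $j\ge1$ are then linearly independent modulo the span of $1$ and $e^{\tau_0t}$. Hence $b_{ij}\in V$ for $j\ge1$. It follows that $b_{i0}=-\sum_{j\ge1}b_{ij}\in V$, and then that $\xi_i\in V$.

This proves (8) for $i$. If every component has a self-loop, Step 2 and Lemma 5 now give part 2.

**Step 4: components without self-loops.** Let $i\in S$ belong to such a component, and take $i'$ from Lemma 4(b). Then $i'\in S$. Put
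$$V'=\operatorname{span}\big(Z,\ \ell_l:\ l\in S\setminus\{i,i'\}\big).$$
Let $f(t)$ and $g(t)$ be the classes of $\ell_i(\theta_i+t)$ and $\ell_{i'}(\theta_{i'}-t)$ modulo $V'$.

For small $t$, the point $(\theta+t(e_i-e_{i'}),\tau)$ is generic, and $V'$ is unchanged. By (5), each of $f(t)$ and $g(t)$ is a multiple of the other. By genericity, either both vanish for all small $t$, or both are nonzero for all small $t$. In the first case, (8) holds for $i$ by the argument of Step 3.

We call $i$ *paired* in the second case, which is the only one left. Then $V/V'$ is spanned by $g(0)\ne0$, and
$$f(t)\wedge g(t)=0 \tag{9}$$
for small $t$. Write
$$f(t)=f_*+\sum_je^{\tau_jt}f_j,\qquad g(t)=g_*+\sum_je^{-\tau_jt}g_j ,$$
where $f_*$ is the class of $\lambda_i\xi_i$ and $f_j$ is the class of $-e^{\tau_j\theta_i}b_{ij}$, and similarly for $g$. When (9) is expanded, the total coefficient of each distinct exponential must vanish.

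**Step 5: part 1.** If the delay is free, use the index set $\{*,0,\dots,k\}$ with $\tau_*=0$. If the delay is zero, absorb $f_*,g_*$ into $f_0,g_0$ and use the index set $\{0,\dots,k\}$. Choose the generic point so that the differences $\tau_a-\tau_b$, $a\ne b$, are distinct and nonzero. For a paired mode $i$, equation (9) gives
$$f_a\wedge g_b=0\quad(a\ne b),\qquad \sum_af_a\wedge g_a=0 .$$

We claim that every $f_a\wedge g_a$ vanishes. Otherwise there are two indices $a\ne b$ with $f_a\wedge g_a\ne0$ and $f_b\wedge g_b\ne0$. Since $f_a$ is parallel to $g_b$ and $f_b$ to $g_a$, the vectors $g_a,g_b$ are independent, and so are $f_a,f_b$. Every other $f_c$ is a multiple of both $g_a$ and $g_b$, so it is zero. Thus exactly two coefficients of $f$ are nonzero, and they are independent.

Now permute the pairs $(\tau_j,\delta_j)$, over $0\le j\le k$ for free delay and over $1\le j\le k$ for zero delay. This preserves the range of $\tau$, the forms $Z$ and all the $\ell_l$, while it permutes the $b_{ij}$. Whether $b_{ij}\in V'$ is determined by generic ranks. Hence the $f_j$ with $j$ in the permuted range are all zero or all nonzero. Only one index lies outside that range, so they are all nonzero.

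For zero delay this forces $k\le2$, contrary to the hypothesis. For free delay it forces $k=1$ and $\{a,b\}=\{0,1\}$. But then $\delta_0=-\delta_1$, so $f_0$ and $f_1$ are parallel. This contradiction proves the claim.

We now have $f_a\wedge g(0)=0$ for every $a$, so every $f_a$ lies in $V/V'$. Together with $\sum_jb_{ij}=0$, this gives (8) for $i$.

Thus (8) holds for all $i\in S$, and $\Phi(\theta,\tau)$ has a nonzero minor of order $\rho_k$. Keep $\theta$ fixed. Some coordinate of this minor is a nonzero entire function of $\tau$, so it is nonzero at almost every real $\tau$ in the range considered. Lemma 5 gives part 1.

**Step 6: part 3.** Here $\tau_j=\tau_0+jh$ for $0\le j\le k+1$, and $\tau_0\notin h\mathbb Z$.

We first show that $\xi_i\in V$ for a paired mode $i$. Put $f^\circ=f-f_*$ and $g^\circ=g-g_*$. The left side of (9) is the sum of
$$f_*\wedge g_*+f^\circ(t)\wedge g^\circ(t),\qquad f^\circ(t)\wedge g_*,\qquad f_*\wedge g^\circ(t).$$
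The exponents of the first expression lie in $h\mathbb Z$. Those of the second are positive and outside $h\mathbb Z$, and those of the third are negative and outside $h\mathbb Z$. Each expression therefore vanishes for all complex $t$.

At $t=-\theta_i$ we have $f^\circ(t)=0$, because $\sum_jb_{ij}=0$. Hence $f_*\wedge g_*=0$. Adding $f_*\wedge g^\circ(0)=0$ gives $f_*\wedge g(0)=0$, so $\xi_i\in V$. Together with Steps 3 and 4, this shows that $\xi_i\in V$ for every $i\in S$.

Now take a vector of $\ker V$ whose last input block is zero, and shift its input:
$$\zeta=(x,w_1,\dots,w_k,0),\qquad \zeta'=(x,0,w_1,\dots,w_k).$$
Both vectors have the same $x$ and the same $\bar w=h\sum_jw_j$, so $Z$ vanishes at $\zeta'$. For $i\in S$ we have $\xi_i(\zeta)=0$, and therefore
$$\ell_i(s)(\zeta')=e^{hs}\,\ell_i(s)(\zeta)\qquad\text{for all }s\in\mathbb C .$$
In particular, $\zeta'\in\ker V$.

For a paired mode $i$, both vectors lie in $\ker V'$, so we may evaluate (9) on $(\zeta,\zeta')$. This gives
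$$\big(e^{h(\theta_{i'}-t)}-e^{h(\theta_i+t)}\big)\cdot f(t)(\zeta)\cdot g(t)(\zeta)=0 .$$
The first factor has isolated zeros, and $g(t)$ is a nonzero multiple of $f(t)$ for small $t$. Hence $f(t)(\zeta)=0$ on a nonempty open set of $t$, and so $b_{ij}(\zeta)=0$ for all $j$. For the modes of $S$ that are not paired, this follows from (8).

We conclude that $(x,w_1,\dots,w_k)\in N_k$, where $N_k$ is formed with the schedule $(\tau_0,\dots,\tau_k)$ and the set $\mathcal W$. Requiring the last input block to vanish imposes $m$ conditions, so
$$\dim\ker V\le m+\dim N_k .$$
Combining this with (7), and with (6) for $k+1$ steps, we obtain
$$\operatorname{rank}\Phi\ge\alpha(\mathcal W)+(k-1)\beta(\mathcal W)\ge\rho_k .$$
Lemma 5 gives part 3. ∎

### E. Proof of Corollary 1

The set $\mathcal W_0$ is closed and $\beta(\mathcal W_0)=0$. Every path counted by $\alpha(\mathcal W_0)$ ends in $\mathcal Y$, so $\alpha(\mathcal W_0)\le p$.

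Let $\mathcal W$ be any closed set. If $\beta(\mathcal W)\ge1$, then $\alpha(\mathcal W)\ge1$, and the term of $\mathcal W$ in (2) is at least $k\ge p$. If $\beta(\mathcal W)=0$, each component in $\mathcal W\setminus\mathcal W_0$ is an isolated vertex without a self-loop. Its copy in $\mathcal X^+$ has no outgoing arc, so $\alpha(\mathcal W)\ge\alpha(\mathcal W_0)$. Hence $\rho_k=\alpha(\mathcal W_0)$ for all $k\ge p$.

Let $Q=C[B,AB,\dots,A^{n-1}B]$. We always have $\operatorname{im}Q_\tau\subseteq\operatorname{im}Q$, so Theorem 1 gives $\operatorname{g-rank}Q\ge\alpha(\mathcal W_0)$. Lemma 3, applied with $k=\max\{n,p\}$ and $\varphi_j(s)=s^{j-1}$, gives the opposite inequality. ∎

### F. Proof of Theorem 2

By Theorem 1, the maximum of $d(\tau)$ over $k$-step schedules is $\rho_k$. Also $\rho_k\le\alpha(\emptyset)\le|\mathcal T|$. This proves criterion (3), and Lemma 1 gives its flow form.

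For $k\ge|\mathcal T|$, Corollary 1 turns (3) into $\alpha(\mathcal W_0)=|\mathcal T|$. This says that the targets have distinct in-neighbors among the inputs and the input-reachable states. In that case the targets are input-reachable and satisfy Hall's condition. The converse follows from Hall's theorem, because all state neighbors of an input-reachable vertex are input-reachable.

In a connected network the only closed sets are $\emptyset$ and $\mathcal X$. By Hall's theorem, $\alpha(\emptyset)=|\mathcal T|$ is condition 1. The inequality for $\mathcal X$ is condition 2.

The statements about periodic schedules follow from the upper bound and parts 2 and 3 of Theorem 1. If $\mathcal T=[n]$, changing the delay of a periodic schedule multiplies $Q_\tau$ on the left by an invertible matrix $e^{sA}$. The restriction on the delay is then unnecessary. ∎

### G. Proof of Corollary 2

Call a set of vertices *independent* if its members have distinct neighbors in the network. These sets form a transversal matroid, whose rank function we denote by $\nu$. Identify $\mathcal T$ with $\mathcal X_{\mathcal T}$. Then $\nu_1=\nu(\mathcal T)$, and $\nu_2$ is the largest size of a union of two independent subsets of $\mathcal T$.

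Suppose that the network is connected. A second dedicated input at the same vertex is redundant, so let $\mathcal L$ be the set of actuated vertices. Condition 1 of Theorem 2 says that $\mathcal T\setminus\mathcal L$ is independent. Moreover, $\beta(\mathcal X)=\nu(\mathcal L)$ and $\alpha(\mathcal X)\le|\mathcal L|$, with equality when $\mathcal L\subseteq\mathcal T$.

For the lower bound, let $\mathcal L$ be feasible and put $\mu=|\mathcal L|-|\mathcal T|+\nu_2$. Independence of $\mathcal T\setminus\mathcal L$ gives $\mu\ge\nu_2-\nu_1$. It also gives
$$\nu(\mathcal L)\le\nu(\mathcal L\cap\mathcal T)+|\mathcal L\setminus\mathcal T|\le\nu_2-|\mathcal T\setminus\mathcal L|+|\mathcal L\setminus\mathcal T|=\mu .$$
Condition 2 then yields $|\mathcal T|\le|\mathcal L|+(k-1)\mu$, that is, $\nu_2\le k\mu$.

For attainment when $k=1$, take $\mathcal L=\mathcal T$. When $k\ge2$, put $\mu=\max\{\nu_2-\nu_1,\lceil\nu_2/k\rceil\}$. Since $\nu_2\le2\nu_1$, we have $\mu\le\nu_1$.

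Take two independent subsets of $\mathcal T$ whose union has size $\nu_2$. Extend the first to a basis $I_1$ of $\mathcal T$, and delete the elements of $I_1$ from the second. This leaves an independent set $I_2$ of size $\nu_2-\nu_1$, disjoint from $I_1$. Augment $I_2$ from $I_1$ to an independent set $J$ of size $\mu$, and let $\mathcal L=(\mathcal T\setminus I_1)\cup J$.

Then $\mathcal T\setminus\mathcal L\subseteq I_1$ is independent and $|\mathcal L|=|\mathcal T|-\nu_2+\mu$. Furthermore,
$$\alpha(\mathcal X)+(k-1)\beta(\mathcal X)\ge|\mathcal T|-\nu_2+k\mu\ge|\mathcal T| ,$$
so $\mathcal L$ is feasible.

Finally, with dedicated inputs $\mathcal F_k$ is the disjoint union of the flow networks of the components. The minima therefore add. ∎

## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[2] S. Hosoe and K. Matsumoto, "On the irreducibility condition in the structural controllability theorem," *IEEE Trans. Autom. Control*, vol. 24, 1979.

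[3] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[4] T. Menara, D. S. Bassett, and F. Pasqualetti, "Structural controllability of symmetric networks," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] S. S. Mousavi, M. Haeri, and M. Mesbahi, "On the structural and strong structural controllability of undirected networks," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] J. Li, X. Chen, S. Pequito, G. J. Pappas, and V. M. Preciado, "Structural target controllability of undirected networks," arXiv:1809.06773, 2018.

[7] J. Gao, Y.-Y. Liu, R. M. D'Souza, and A.-L. Barabási, "Target control of complex networks," *Nature Communications*, vol. 5, 2014.

[8] K. Murota and S. Poljak, "Note on a graph-theoretic criterion for structural output controllability," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[9] J. Li, X. Chen, S. Pequito, G. J. Pappas, and V. M. Preciado, "On the structural target controllability of undirected networks," *IEEE Trans. Autom. Control*, vol. 66, pp. 4836–4843, 2021.

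[10] Y. Zhang, T. Fernando, and M. Darouach, "Generic diagonalizability, structural functional observability and output controllability," *Automatica*, 2025.

[11] C. Commault, J. van der Woude, and P. Frasca, "Functional target controllability of networks: structural properties and efficient algorithms," arXiv:1903.07267, 2019.

[12] K. Murota and T. Soma, "Quiver semistability and structured Kalman decompositions for networked linear dynamical systems," arXiv:2608.29871, 2026.

[13] R. E. Kalman, Y. C. Ho, and K. S. Narendra, "Controllability of linear dynamical systems," *Contributions to Differential Equations*, vol. 1, 1963.

[14] T. Hagiwara and M. Araki, "Controllability indices of sampled-data systems," *Int. J. Systems Science*, vol. 19, 1988.

[15] Z. Yang, X. Wang, and L. Wang, "Controllability of networked sampled-data systems," arXiv:2202.09060, 2022.

[16] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

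[17] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*. Academic Press, 1977.
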